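\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,margin=1.25in]{geometry}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Pt}{\tilde{\bs P}}
\newcommand{\bhat}{\hat{\bs\beta}_{FECJ}}
\newcommand{\nmax}{n_{\max}}
\newcommand{\mumin}{\mu_{\min}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\toprob}{\overset{p}{\rightarrow}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\diag}{diag}

\title{A short consistency proof for clustered judge designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Judge designs combine many instruments, many fixed effects and clustered errors. Ligtenberg and Woutersen (2024) show that the fixed effect cluster jackknife instrumental variable estimator is consistent in this setting. Their proof, as is usual for jackknife estimators, treats numerator and denominator separately and expands the variances of quadratic forms in the errors. We give a proof that needs neither step. After cutting the weighting matrix along its zero block diagonal, all noise in the estimator is a single sum of martingale differences plus its transpose. One elementary inequality for linear forms, applied twice, bounds this sum. We obtain the full theorem with a rate of convergence, and find that several of its conditions can be dropped, including one of the two restrictions on the cluster sizes.
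\end{abstract}

\section{Introduction}
When cases are allocated to judges by lottery, differences in strictness between the judges can identify the effect of their decisions. Each judge then contributes an instrumental variable (IV), and with many judges two stage least squares is biased. Two features of court data make this bias harder to remove. Cases are dependent within clusters, and the lottery usually takes place within courts and periods, which brings many fixed effects (FE) into the model.

The FE cluster jackknife IV estimator (FE CJIVE) deals with both. Its consistency is the main formal result of \citet[][Theorem C.4]{lw2024}, henceforth LW. The result allows for several endogenous regressors that are identified with different strengths, for many weak instruments and for growing clusters.\footnote{Their other theorem, C.1, is on the multidimensional CJIVE. It assumes laws of large numbers for the denominator and for the mean zero numerator, and so follows at once from Slutsky's lemma. We have nothing to add to that argument.}

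Most of the work in the proof comes from one property of the jackknife. The instrument for a cluster is built from all other clusters, so that any two clusters enter each other's instrument. Their contributions to the estimator are therefore correlated, even though the clusters themselves are independent. LW keep track of these correlations through sums over four cluster indices, once for the denominator and once for the numerator.

In this paper we prove the theorem without meeting these correlations. We first append the second stage error to the regressors, which makes numerator and denominator blocks of one symmetric matrix. By symmetry it then suffices to study a one-sided jackknife, in which the instrument for a cluster uses only the clusters that come before it. The contributions of the clusters are now uncorrelated, and the usual variance bound for a linear form applies. The one-sided instrument is itself linear in the errors, so the same bound also controls its size.

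The proof is self-contained and gives somewhat more than consistency. With $k$ instruments, clusters of at most $\nmax$ cases and a smallest concentration parameter of order $\mumin^2$, the estimation error is
\[
O_p\big(\sqrt{\nmax}/\mumin+\sqrt{k}\,\nmax/\mumin^2\big).
\]
Hence LW's condition $\sqrt{k}\,\nmax/\mumin^2\to0$ suffices, and their additional condition $\nmax/\mumin\to0$ is not needed.

\paragraph{Literature review}
The jackknife IV estimators of \citet{angrist1999} and \citet{blomquist1999} were analysed under many weak instruments by \citet{chao2012}. \citet{chao2023} adjusted the weighting matrix so that it also removes FE. \citet{ligtenberg2023} introduced the cluster jackknife and the FE CJIVE weighting matrix, and \citet{frandsen2025} used the cluster jackknife for estimation in judge designs.

We know of no later proof of LW's theorem. For related estimators the standard route is a variance calculation for a quadratic or bilinear form with zero diagonal. See Lemma A1 in \citet{chao2012} and the consistency proof in \citet{kline2020}. For clustered data, \citet{kolesar2026} and \citet{wu2026} develop distribution theory for leave-cluster-out estimators. They use other weighting matrices and require at least four and eight moments respectively, whereas LW require two.

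The tools we use are classical. Writing a quadratic form as a sum of martingale differences is the usual first step towards a central limit theorem \citep{dejong1987,kelejian2001}, and it serves that purpose in \citet{chao2012}, \citet{ligtenberg2023}, \citet{kolesar2026} and \citet{wu2026}. Our lemma is the elementary second moment bound for a martingale transform \citep[on which see][]{burkholder1966}, that is, the discrete It\^o isometry. Applying it twice is how one bounds an iterated stochastic integral. Scaling the regressors by their identification strength follows \citet{chao2012} and LW. Our contribution is to arrange the estimator so that these tools replace the variance calculations altogether.

\paragraph{Outline}
Sections~\ref{sec:model} and~\ref{sec:FE} set up the model and the estimator. Section~\ref{sec:idea} explains the idea of the proof, Section~\ref{sec:comparison} compares it with the existing argument and Section~\ref{sec:conclusion} closes. The theorem and its complete proof are in Appendix~\ref{app:consistency}.

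\paragraph{Notation}
The orthogonal projection on the columns of $\bs A$ is $\bs P_A$, and $\bs M_A=\bs I-\bs P_A$. The norm $\|\bs A\|=\sqrt{\tr(\bs A'\bs A)}$ is the Frobenius norm. We write $\bs A\preceq\bs B$ if $\bs B-\bs A$ is positive semidefinite. The constant $\bar C$ is finite, positive and does not depend on the sample size.

\section{Model and clustering}\label{sec:model}
We observe $n$ cases from the model
\begin{equation}\label{eq:model}
\begin{split}
\bs y&=\bs X\bs\beta+\bs W\bs\Gamma_2+\bs\varepsilon\\
\bs X&=\bs Z\bs\Pi+\bs W\bs\Gamma_1+\bs\eta,
\end{split}
\end{equation}
with outcome $\bs y\in\R^n$, endogenous regressors $\bs X\in\R^{n\times p}$, instruments $\bs Z\in\R^{n\times k}$ and controls $\bs W\in\R^{n\times l}$. The dimension $p$ is fixed, while $k$ and $l$ may grow with $n$. The instruments need not be judge dummies. Like LW we take the controls as given along with the instruments, so that all expectations are conditional on $(\bs Z,\bs W)$.

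All clustering dimensions but one are absorbed by FE in $\bs W$. The remaining dimension partitions the cases into clusters $g=1,\dots,G$ of sizes $n_g$, the largest being $\nmax$. We write $\bs A_{[g]}$ for the rows of $\bs A$ in cluster $g$, and $\bs A_{[g,h]}$ for the block of an $n\times n$ matrix with rows in cluster $g$ and columns in cluster $h$. LW's clustering assumption is the following.

\begin{assumption}\label{ass:cluster}
Given $(\bs Z,\bs W)$, the matrices $(\bs\eta_{[g]},\bs\varepsilon_{[g]})$, $g=1,\dots,G$, are independent and have mean zero.
\end{assumption}

\section{Fixed effects}\label{sec:FE}
Let $\bs M=\bs M_{(W,Z)}$. The FE CJIVE is
\[
\bhat=(\bs X'\Pt\bs X)^{-1}\bs X'\Pt\bs y,\qquad \Pt=\bs P_{M_WZ}-\bs M\bs H\bs M,
\]
where $\bs H$ is the block diagonal matrix for which $\Pt_{[g,g]}=\bs 0$ for all $g$. This is a linear system in the blocks of $\bs H$. LW write its solution by inverting the Khatri--Rao product of $\bs M$ with itself, so the definition of the estimator presupposes that the solution is unique.

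We need three properties of $\Pt$. First, $\bs H'$ solves the same system as $\bs H$, which makes $\bs H$ and $\Pt$ symmetric. Let $\bs L$ consist of the blocks $\Pt_{[g,h]}$ with $h<g$, and of zeroes elsewhere. As the diagonal blocks of $\Pt$ vanish,
\begin{equation}\label{eq:split}
\Pt=\bs L+\bs L'.
\end{equation}
Second, $\bs M$ annihilates both $\bs W$ and $\bs M_W\bs Z$, and these two are orthogonal to each other. Hence
\begin{equation}\label{eq:project}
\Pt\bs W=\bs 0\quad\text{and}\quad\Pt\bs M_W\bs Z=\bs M_W\bs Z.
\end{equation}
Third, $\bs P_{M_WZ}$ has rank at most $k$ and multiplying by a projection does not increase the norm, so
\begin{equation}\label{eq:size}
\|\bs L\|\leq\|\Pt\|\leq\sqrt{k}+\sqrt{\tr(\bs H\bs H)}.
\end{equation}

\section{Leaving out later clusters}\label{sec:idea}
To see the idea, take $p=1$ and write $\bs s=\bs M_W\bs Z\bs\Pi$ for the signal. The jackknife instrument is $\Pt\bs X=\bs s+\Pt\bs\eta$. In cluster $g$ it depends on the errors of every other cluster. By \eqref{eq:split} and \eqref{eq:project}, however, the denominator can be written as
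\[
\bs X'\Pt\bs X=\bs s'\bs s+2(\bs s+\bs L\bs\eta)'\bs\eta.
\]
The vector $\bs s+\bs L\bs\eta$ is an infeasible instrument that leaves out the errors of cluster $g$ and also those of all later clusters. If we reveal the clusters one at a time, its value in a cluster is known before the errors of that cluster are. For a second moment bound it therefore behaves like a vector of constants, and all we need is its expected squared length.

The numerator $\bs X'\Pt\bs\varepsilon$ is not symmetric in the two errors, but it needs no argument of its own. We treat $\bs\varepsilon$ as one more regressor, whose signal is zero. The matrix $(\bs X,\bs\varepsilon)'\Pt(\bs X,\bs\varepsilon)$ is symmetric, contains both numerator and denominator, and satisfies the matrix version of the identity above. Appendix~\ref{app:consistency} carries this out for any $p$.

\section{Comparison of the proofs}\label{sec:comparison}
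We first list the steps that the new proof avoids and then the conditions that it does not use.

\subsection{Steps that are not needed}
LW's Lemmas C.2 and C.3 split denominator and numerator into six terms, for which they derive five separate bounds. Two of the terms are quadratic in the errors. Their second moments are expanded into sums over four cluster indices, and independence is used to find the index patterns with nonzero expectation. One of these patterns involves the covariances between different errors within a cluster. It is handled with the Cauchy--Schwarz inequality in the first lemma and with doubled vectors and block matrices in the second. The same covariance term appears in the variance formulas of \citet{ligtenberg2023} and \citet{wu2026}.

Our proof has one identity, \eqref{eq:identity}, and one bound, \eqref{eq:bound}. It has no sums over pairs or quadruples of clusters and no cases to distinguish, and the covariance between $\bs\varepsilon$ and $\bs\eta$ never appears. The same bound shows both that the denominator is invertible and that the numerator is small.

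The index matching has not been moved into the lemma, since our proof remains valid where the matching fails. It only uses that the errors of each cluster have mean zero and obey the upper bound on second moments conditional on the earlier clusters. For example, let $u_1$, $u_2$ and $\xi$ be independent random signs and $u_3=(u_1+u_2)\xi$. Each $u_g$ is bounded and has mean zero given its predecessors. Yet $\E(u_1u_3\cdot u_2u_3)=2$, whereas the usual expansion discards this term as unmatched. The theorem thus extends to errors whose variances depend on the shocks in earlier clusters.

\subsection{Conditions that are not needed}
We use no lower bound on the error variances, no upper bound on the signal and no restriction on the identification strengths other than through the smallest one. Nor do we use $\nmax/\mumin\to0$. The last point matters when clusters are large. With a fixed number of strong instruments, so that $\mumin=\sqrt n$, LW's rate conditions require $\nmax=o(\sqrt n)$, whereas ours requires $\nmax=o(n)$.

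\section{Concluding remarks}\label{sec:conclusion}
We showed that consistency of the FE CJIVE follows from a variance bound for linear forms, once numerator and denominator are put in one matrix and the jackknife is made one-sided. The proof depends on the weighting matrix only through \eqref{eq:split}, \eqref{eq:project} and the order of its norm. It therefore covers any other symmetric jackknife matrix with these properties. We kept LW's high-level condition on $\bs H$, and the limiting distribution of the estimator is beyond the scope of our argument.

\begin{appendices}
\numberwithin{equation}{section}

\section{Consistency}\label{app:consistency}
The next three assumptions are LW's Assumptions A5 to A7. We have regrouped each so that part (i) holds the conditions that we use and part (ii) those that we do not.

\begin{assumption}\label{ass:rate}
(i) $\bs\Pi=\bs\Upsilon\bs D_\mu/\sqrt n$, where $\bs D_\mu=\diag(\mu_1,\dots,\mu_p)$ has smallest diagonal element $\mumin>0$, and $\sqrt k\,\nmax/\mumin^2\to0$.
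(ii) Each $\mu_j$ equals $\sqrt n$ or is $o(\sqrt n)$, and $\nmax/\mumin\to0$.
\end{assumption}

\begin{assumption}\label{ass:moments}
Almost surely for large $n$, for all $g$ and all unit vectors $\bs v\in\R^p$, the eigenvalues of the conditional second moment matrix of $(\bs\varepsilon_{[g]}',\bs v'\bs\eta_{[g]}')'$ are
(i) at most $\bar Cn_g$;
(ii) at least $1/\bar C$.
\end{assumption}

\begin{assumption}\label{ass:design}
Almost surely for large $n$,
(i) $\bs\Upsilon'\bs Z'\bs P_{M_WZ}\bs Z\bs\Upsilon/n\succeq\bs I/\bar C$ and $\tr(\bs H\bs H)\leq\bar Ck$;
(ii) $\bs\Upsilon'\bs Z'\bs Z\bs\Upsilon/n\preceq\bar C\bs I$.
\end{assumption}

The lemma says that the variance bound for a linear form still holds when the coefficients of a cluster depend on earlier clusters.

\begin{lemma}\label{lem:linear}
Let $\bs U$ and $\bs F$ be square integrable random matrices with $n$ rows, and write $\E_g$ for the expectation given $\bs U_{[1]},\dots,\bs U_{[g-1]}$. Suppose that for each $g$, $\bs F_{[g]}$ is a function of these earlier blocks, $\E_g\bs U_{[g]}=\bs 0$ and $\E_g(\bs U_{[g]}\bs U_{[g]}')\preceq\delta\bs I$ for a constant $\delta$. Then
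\[
\E\|\bs F'\bs U\|^2\leq\delta\E\|\bs F\|^2.
\]
\end{lemma}

\begin{proof}
The terms of $\bs F'\bs U=\sum_g\bs F_{[g]}'\bs U_{[g]}$ satisfy $\E_g(\bs F_{[g]}'\bs U_{[g]})=\bs 0$ and
\[
\E_g\|\bs F_{[g]}'\bs U_{[g]}\|^2=\tr\big(\bs F_{[g]}'\E_g(\bs U_{[g]}\bs U_{[g]}')\bs F_{[g]}\big)\leq\delta\|\bs F_{[g]}\|^2.
\]
They are thus square integrable martingale differences, so their expected squared norms add up.
\end{proof}

\begin{theorem}\label{thm:consistency}
Under Assumption~\ref{ass:cluster} and part (i) of Assumptions~\ref{ass:rate} to~\ref{ass:design}, $\bs X'\Pt\bs X$ is invertible with probability tending to one and
\[
\|\bhat-\bs\beta\|=O_p\Big(\frac{\sqrt{\nmax}}{\mumin}+\frac{\sqrt k\,\nmax}{\mumin^2}\Big).
\]
In particular, $\|\bhat-\bs\beta\|\toprob0$.
\end{theorem}

\begin{proof}
Condition on a value of $(\bs Z,\bs W)$ at which the assumed bounds hold. Let $\bs Q=\bs\Pi'\bs Z'\bs M_W\bs Z\bs\Pi$ and $r=\mumin^2/\bar C$. Since $\bs P_{M_WZ}\bs Z=\bs M_W\bs Z$, Assumption~\ref{ass:design}(i) gives $\bs Q\succeq\bs D_\mu^2/\bar C\succeq r\bs I$. Define the $n\times(p+1)$ matrices
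\[
\bs R=(\bs X\bs Q^{-1/2},\ \bs\varepsilon/\sqrt r),\qquad
\bs S=(\bs M_W\bs Z\bs\Pi\bs Q^{-1/2},\ \bs 0),\qquad
\bs U=(\bs\eta\bs Q^{-1/2},\ \bs\varepsilon/\sqrt r).
\]
The blocks $\bs U_{[g]}$ are independent with mean zero. By Assumption~\ref{ass:moments}(i), each of their $p+1$ columns has second moment matrix at most $(\bar C\nmax/r)\bs I$. Hence $\bs U$ meets the conditions of Lemma~\ref{lem:linear} with $\delta=(p+1)\bar C\nmax/r$.

By \eqref{eq:model} the columns of $\bs R-\bs S-\bs U$ lie in the span of $\bs W$, and by \eqref{eq:project} we have $\Pt\bs W=\bs 0$ and $\Pt\bs S=\bs S$. With $\bs F=\bs S+\bs L\bs U$, \eqref{eq:split} therefore gives
\begin{equation}\label{eq:identity}
\bs R'\Pt\bs R=\bs S'\bs S+\bs S'\bs U+\bs U'\bs S+\bs U'(\bs L+\bs L')\bs U
=\begin{pmatrix}\bs I_p&\bs 0\\\bs 0'&0\end{pmatrix}+\underbrace{\bs F'\bs U+\bs U'\bs F}_{\bs\Delta}.
\end{equation}
The block $\bs F_{[g]}=\bs S_{[g]}+\sum_{h<g}\Pt_{[g,h]}\bs U_{[h]}$ depends on earlier clusters only. Apply Lemma~\ref{lem:linear} first to $\bs F$ and then to the constant matrix $\bs L'$. As $\|\bs S\|^2=p$ and $\E\bs U=\bs 0$,
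\begin{equation}\label{eq:bound}
\E\|\bs F'\bs U\|^2\leq\delta\E\|\bs S+\bs L\bs U\|^2=\delta\big(p+\E\|\bs L\bs U\|^2\big)\leq\delta\big(p+\delta\|\bs L\|^2\big).
\end{equation}
Here $\|\bs L\|^2\leq2(1+\bar C)k$ by \eqref{eq:size} and Assumption~\ref{ass:design}(i). The resulting bound does not depend on $(\bs Z,\bs W)$ and holds on an event whose probability tends to one. Markov's inequality thus yields, unconditionally, $\|\bs\Delta\|\leq2\|\bs F'\bs U\|=O_p(\sqrt\delta+\sqrt k\,\delta)$. This is the stated rate, and it tends to zero because $\delta\leq\sqrt k\,\delta\to0$ by Assumption~\ref{ass:rate}(i).

Finally, the first $p$ rows of \eqref{eq:identity} read $\bs X'\Pt\bs X=\bs Q^{1/2}(\bs I_p+\bs\Delta_{11})\bs Q^{1/2}$ and $\bs X'\Pt\bs\varepsilon=\sqrt r\,\bs Q^{1/2}\bs\Delta_{12}$. Whenever $\|\bs\Delta\|<1$, the former is invertible and, using $\Pt\bs y=\Pt\bs X\bs\beta+\Pt\bs\varepsilon$ and $\bs Q\succeq r\bs I$,
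\[
\|\bhat-\bs\beta\|=\big\|\sqrt r\,\bs Q^{-1/2}(\bs I_p+\bs\Delta_{11})^{-1}\bs\Delta_{12}\big\|\leq\frac{\|\bs\Delta\|}{1-\|\bs\Delta\|}.\qedhere
\]
\end{proof}

\end{appendices}
\end{document}
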